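\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathsf E}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\PM}{\operatorname{PM}}
\newcommand{\NPM}{\operatorname{NPM}}

\title{Efficient classical computation of the neural tangent kernel\\ on a barren plateau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling Clifford angles estimates the Neural Tangent Kernel (NTK) of a quantum neural network with an additive error. On a barren plateau the kernel is exponentially small and such an estimate is useless, although kernel regression does not depend on the scale of the kernel. We ask when the NTK can be computed with a \emph{relative} error, and answer this question for networks of fully randomized two-qubit blocks with a product observable. If no factor of the observable is a definite matrix, the diagonal of the NTK can be estimated with relative error in randomized polynomial time, for every connectivity and every depth. For the fidelity readout with single-qubit data re-uploading, and for the parity readout with a Clifford encoding in the first layer, we obtain the whole kernel and the associated predictor. The algorithm samples perfect matchings instead of circuits. Conversely, the problem is \#BIS-hard for every nontrivial family of factors that contains a definite matrix, and it is NP-hard for Pauli strings that leave some qubits unmeasured. Thus, for relative error, the global readouts are easy and the local ones are hard.
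\end{abstract}

\tableofcontents

\section{Introduction}

A quantum neural network is a parametric quantum circuit followed by the measurement of an observable, whose expectation value $f_\theta(x)$ is the output on the input $x$. Its analytic Neural Tangent Kernel (NTK) is
\begin{equation}
K(x,x')=\E_\theta\left[\nabla_\theta f_\theta(x)\cdot\nabla_\theta f_\theta(x')\right],
\end{equation}
where the average is over the initialization. Under suitable hypotheses on width and depth, the mean output of the trained network converges to the kernel-regression predictor $\mu_\infty$ built from $K$ \cite{GD}.

Melchor Hernandez, Pastorello and De Palma \cite{MPD} showed that, for circuits of Clifford gates and Pauli rotations, $K$ can be estimated classically by sampling the angles from four Clifford values. They also suggested using their algorithm to generate kernels for classical learning, with no quantum hardware. Their estimate has an additive error, and their bound on the cost of computing $\mu_\infty$ grows with the fourth power of the norm of the inverse kernel matrix.

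This matters on a barren plateau \cite{McC,Cer}, where $K$ is exponentially small in the number of qubits. A barren plateau is fatal for a quantum device, which has to resolve the gradients from shot noise. However, $\mu_\infty$ does not change when $K$ is rescaled, and a classical algorithm need not imitate the device. This suggests the following question:
\begin{center}
\emph{Can the NTK be computed with an error that is small compared with the NTK itself?}
\end{center}

The available methods do not settle this question. The Monte Carlo estimators of second moments in \cite{Napp,Hey,LWZ,Ang} have additive errors, like that of \cite{MPD}. Exact evaluations by tensor networks \cite{Bra} or by propagation of Pauli strings \cite{CDW} have no polynomial bound for general architectures. The Lie-algebraic formula of \cite{Rag} requires a circuit deep enough to form a design.

\subsection{Our contribution}

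We consider networks made of \emph{complete} two-qubit blocks, that is, blocks whose initialization is Haar distributed. The blocks may act on arbitrary pairs of qubits, and the observable is a product $M_1\otimes\cdots\otimes M_n$. Our algorithms carry over to the networks of \cite{MPD} in which each block consists of $O(\log G+1/\epsilon)$ Pauli rotations, where $G$ is the number of blocks and $\epsilon$ is the precision (Proposition~\ref{prop:sweeps}). The diagonal value $k_0=K(x,x)$ does not depend on $x$ and sets the scale of the kernel.

\begin{thm}[Informal statement of Theorem~\ref{thm:alg}]\label{thm:inf1}
If no $M_i$ is positive definite or negative definite, a classical randomized algorithm estimates $k_0$ with relative error $\epsilon$ in time polynomial in $G$ and $1/\epsilon$. For the fidelity readout $|0^n\rangle\langle0^n|$, and for the parity readout $Z^{\otimes n}$ with a Clifford encoding in the first layer, it estimates every entry $K(x,x')$ with error $\epsilon k_0$.
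\end{thm}

For these two readouts, $k_0\le8G(2/3)^n$ on every architecture. Nevertheless, $\mu_\infty$ can be computed at a cost that depends on the kernel matrix only through its size and its condition number (Corollary~\ref{cor:mu}). Our second contribution shows that the condition on the factors is the right one.

\begin{thm}[Informal statement of Theorem~\ref{thm:hard}]\label{thm:inf2}
Let the $M_i$ range over a fixed set that contains a definite matrix and does not consist only of multiples of the identity. Then estimating $k_0$ with relative error is at least as hard as approximately counting the independent sets of a bipartite graph (\#BIS). For the set $\{I,Z\}$ it is NP-hard, even at bounded depth and within an exponential factor.
\end{thm}

To our knowledge, Theorem~\ref{thm:inf1} is the first polynomial-time algorithm with relative error for these quantities on general architectures. It also covers the expected collision probability of a random circuit, which is the standard measure of anticoncentration \cite{DHB}.

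The algorithm records, for each qubit, whether two copies of the network are in the singlet state. These bits evolve by a Markov chain that conserves parity, and $K$ is a combination of exponential moments of the chain. Direct sampling cannot estimate such moments, but they are weighted sums over the perfect matchings of a graph. Flipping one bit of the chain changes its final configuration in only one place. This gives the bound on near-perfect matchings that the algorithm of Jerrum and Sinclair \cite{JS} requires.

Several ingredients have predecessors. \v{Z}nidari\v{c} \cite{Zni} related the second moments of Haar-random two-qubit gates to the XY model. Bravyi and Gosset \cite{BG} reduced the thermal partition function of XY ferromagnets to perfect matchings, and theirs is the closest earlier algorithm. Its gates are close to the identity, whereas ours are singular, and we need a different proof of the bound on near-perfect matchings. The singlet statistics are the shadow enumerators of Rains \cite{Rai,Mil}, and the matching gadget is Fisher's \cite{Fis}. The dichotomy parallels the one between consistent and inconsistent fields in the ferromagnetic Ising model \cite{JS93,GJ}. The reduction from \#BIS uses the relation between purities and minimal cuts in random tensor networks \cite{Hay}.

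\subsection{Outline}
Section~\ref{sec:pre} defines the networks and their kernels. Section~\ref{sec:res} contains the algorithm and the formal statements, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:con} discusses what remains open. Appendix~\ref{app} states the external results that we use.

\section{Preliminaries}\label{sec:pre}

\subsection{Training data}
We fix training inputs $x^{(1)},\dots,x^{(d)}$ in a set $\mathcal X$, with labels $Y\in\mathbb R^d$. Let $K_{\rm train}$ be the matrix with entries $K(x^{(i)},x^{(j)})$, and let $k_x$ be the vector with entries $K(x,x^{(i)})$. When $K_{\rm train}$ is invertible, we set
\begin{equation}\label{eq:mu}
\mu_\infty(x)=k_x^TK_{\rm train}^{-1}Y .
\end{equation}

\subsection{Assumptions on the architecture}
An architecture is a list of $G$ pairs of qubits in which each of the $n$ qubits appears at least once. The circuit and the model function are
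\begin{equation}
U_x=U_GV_x^{(G)}\cdots U_1V_x^{(1)},\qquad
F_x(U_1,\dots,U_G)=\langle0^n|U_x^\dagger\,O\,U_x|0^n\rangle .
\end{equation}
The block $U_g\in SU(4)$ acts on the $g$-th pair. The encoding $V_x^{(g)}$ is a product of two single-qubit unitaries on the same pair, with arbitrary dependence on $x$. We write $F$ for the model function with trivial encodings. The observable is
\begin{equation}
O=M_1\otimes\cdots\otimes M_n,\qquad M_i=a_iI+\mathbf b_i\cdot\boldsymbol\sigma\ne0,
\end{equation}
with $a_i\in\mathbb R$ and $\mathbf b_i\in\mathbb R^3$. We put $b_i=|\mathbf b_i|$ and call $M_i$ \emph{definite} if $\det M_i=a_i^2-b_i^2>0$. An unmeasured qubit has the definite factor $I$. The algorithms receive the $M_i$ and the Bloch rotations of the encodings as rational matrices.

We consider two kinds of blocks. In both, $P$ runs in a fixed order over the fifteen nontrivial Pauli strings of the pair.

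\begin{defn}
A \emph{block with $\ell$ sweeps} is a product of $\ell$ factors $\prod_Pe^{-i\theta_PP/2}$, whose $15\ell$ angles are initialized independently and uniformly in $[0,2\pi)$. A \emph{complete block} is $U\prod_Pe^{-i\theta_PP/2}$, initialized with $U$ Haar distributed and $\theta=0$. Different blocks are independent.
\end{defn}

With Clifford encodings, the networks whose blocks have $\ell$ sweeps belong to the class of \cite{MPD}.

\subsection{The neural tangent kernel}
We denote the analytic NTK by $K$ for complete blocks and by $K^{(\ell)}$ for blocks with $\ell$ sweeps. Inner products and norms of functions refer to the Haar measure on $SU(4)^G$. Let $\A_g$ be the orthogonal projection that averages over $U_g$, and let $\A_\B=\prod_{g\in\B}\A_g$ for a set $\B$ of blocks.

As a function of one block, $F_x$ belongs to the finite-dimensional space $\mathcal H$ spanned by the functions $U\mapsto\tr(QUQ'U^\dagger)$, where $Q,Q'$ are Pauli strings. Let $\partial_P$ be the derivative along $Ue^{-i\theta P/2}$. Every $Q'\ne I$ anticommutes with eight strings $P$, so $-\sum_P\partial_P^2=8(1-\A)$ on $\mathcal H$, where $\A$ is the Haar average. Integration by parts gives
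\begin{equation}\label{eq:K}
K(x,x')=8\sum_{g=1}^G\langle F_x,(1-\A_g)F_{x'}\rangle .
\end{equation}
For $x=x'$ the encodings can be absorbed into the blocks. Hence $k_0=K(x,x)$ and $\|F_x\|=\|F\|$ do not depend on $x$. Since the $\A_g$ are commuting projections,
\begin{equation}\label{eq:ES}
8\Var F\le k_0\le8G\Var F .
\end{equation}

\section{Our Results}\label{sec:res}

\subsection{A classical algorithm with relative error}

\begin{defn}
A \emph{parity circuit} is a finite directed acyclic multigraph whose edges, called wires, carry bits. It has four kinds of nodes:
\begin{itemize}
\item A \emph{source} emits $0$.
\item A \emph{merge} receives two bits and emits their sum modulo $2$.
\item A \emph{split} receives $s$ and emits $(y,y\oplus s)$ with a prescribed probability $p(y|s)$.
\item A \emph{terminal} $j$ receives a bit $y_j$ and has a real weight $\lambda_j$.
\end{itemize}
The \emph{value} of the circuit is $\val=\E\prod_j\lambda_j^{y_j}$. The circuit is \emph{$R$-positive} if $p(y|s)\ge1/R$ for all its splits and $1/R\le\lambda_j\le R$ for all its terminals.
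\end{defn}

\begin{prop}\label{prop:parity}
The value of an $R$-positive parity circuit can be estimated with relative error $\epsilon$ and failure probability $\delta$ in time polynomial in its size, $R$, $1/\epsilon$ and $\log(1/\delta)$.
\end{prop}

On two copies of a qubit, let $\Pi_0$ and $\Pi_1$ be the projectors onto the symmetric and the antisymmetric subspace. Put $\omega_0=\Pi_0/3$, $\omega_1=\Pi_1$ and $h_i(y)=\tr(M_i^{\otimes2}\omega_y)$, so that
\begin{equation}\label{eq:h}
h_i(0)=a_i^2+b_i^2/3,\qquad h_i(1)=a_i^2-b_i^2=\det M_i .
\end{equation}
Given $x,x'$ and a set $\B$ of blocks, we define the parity circuit $\mathcal C(x,x',\B)$. It starts with one source per qubit. Each block $g$ then contributes the following nodes, in order:
\begin{enumerate}
\item On each of its two qubits, an \emph{encoding split} with
\begin{equation}\label{eq:enc}
p(y|s)=\tr\left[\Pi_y\,(\mathcal V_x\otimes\mathcal V_{x'})(\omega_s)\right],
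\end{equation}
where $\mathcal V_x$ is the channel applied by the encoding to that qubit. If the qubit has not yet met a block, $\omega_s$ is replaced by $|00\rangle\langle00|$. The split is omitted if both channels are the identity.
\item A merge of the two bits.
\item If $g\in\B$, a \emph{reset split} with $p(1|s)=3/8$.
\item A split with $p(1|0)=1/10$ and $p(1|1)=1/2$, whose outputs are the new bits of the two qubits.
\end{enumerate}
The first output of an encoding or reset split continues, and the second goes to a terminal of weight $1$. At the end, the bit of qubit $i$ goes to a terminal of weight $\lambda_i=h_i(1)/h_i(0)$.

\begin{lem}\label{lem:rep}
For all $x,x'$ and $\B$,
\begin{equation}
\langle F_x,\A_\B F_{x'}\rangle=\val\mathcal C(x,x',\B)\,\prod_{i=1}^nh_i(0).
\end{equation}
This remains true if the encodings are arbitrary single-qubit channels.
\end{lem}

\begin{algorithm}[Estimation of $K(x,x')$]\label{alg}
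~
\begin{itemize}
\item Express the overlaps in \eqref{eq:K} through parity circuits by Lemma~\ref{lem:rep}.
\item Approximate each overlap by a combination of polynomially many positive parity circuits, as specified in Section~\ref{sec:pfalg}.
\item Estimate their values by Proposition~\ref{prop:parity}, and return the resulting value $\tilde K(x,x')$ of \eqref{eq:K}.
\end{itemize}
\end{algorithm}

\subsection{Computational complexity}

\begin{thm}[Formal statement of Theorem~\ref{thm:inf1}]\label{thm:alg}
Consider a network of $G$ complete blocks on any architecture, and let $0<\epsilon,\delta<1$. Assume one of the following:
\begin{enumerate}
\item[(a)] No $M_i$ is definite, and $x=x'$.
\item[(b)] Every $M_i$ has rank one.
\item[(c)] $O=Z^{\otimes n}$ with $n$ even, the first $n/2$ blocks act on disjoint pairs and have Clifford encodings, and all other encodings are trivial.
\end{enumerate}
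Then Algorithm~\ref{alg} runs in time polynomial in the size of the input, $1/\epsilon$ and $\log(1/\delta)$, and with probability at least $1-\delta$ its output satisfies
\begin{equation}
|\tilde K(x,x')-K(x,x')|\le\epsilon\,k_0 .
\end{equation}
\end{thm}

\begin{cor}\label{cor:mu}
In cases (b) and (c), suppose that the condition number of $K_{\rm train}$ is at most $\kappa$. Then $\mu_\infty(x)$ can be estimated with error $\epsilon\|Y\|_2$ and failure probability $\delta$ in time polynomial in the size of the input, $\kappa$, $1/\epsilon$ and $\log(1/\delta)$.
\end{cor}

\begin{rem}
Here $\mu_\infty$ is the predictor \eqref{eq:mu}. We do not claim that it describes the training of a network on a barren plateau.
\end{rem}

Theorem~\ref{thm:alg} and Corollary~\ref{cor:mu} extend to blocks with sufficiently many sweeps by the following comparison.

\begin{prop}\label{prop:sweeps}
There are absolute constants $C$ and $c<1$ such that, for $0<\epsilon<1$ and $\ell\ge C(\log G+1/\epsilon)$,
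\begin{equation}\label{eq:sw1}
|K^{(\ell)}(x,x')/\ell-K(x,x')|\le\epsilon k_0 .
\end{equation}
Moreover, for every $\ell\ge C$,
\begin{equation}\label{eq:sw2}
\tfrac12(1-c^\ell)^Gk_0\le K^{(\ell)}(x,x)/\ell\le2(1+c^\ell)^Gk_0 .
\end{equation}
\end{prop}

For the converse, recall that \#BIS is the problem of counting the independent sets of a bipartite graph. It is a standard reference problem for the hardness of approximate counting \cite{DGGJ}.

\begin{thm}[Formal statement of Theorem~\ref{thm:inf2}]\label{thm:hard}
~
\begin{enumerate}
\item[(a)] Fix a definite Hermitian $2\times2$ matrix $M_+$ and a Hermitian $2\times2$ matrix $M$ that is not a multiple of the identity, possibly equal to $M_+$. If a randomized polynomial-time algorithm estimates $k_0$ within a factor $2$ for all networks with $M_i\in\{M_+,M\}$, then \#BIS has a fully polynomial randomized approximation scheme.
\item[(b)] For some $\gamma>0$, estimating $k_0$ within a factor $2^{\gamma n}$ is NP-hard for networks of bounded depth with $M_i\in\{I,Z\}$. The same holds for the diagonal NTK of circuits of depth $O(\log n)$ made of CNOT gates and uniformly initialized Pauli rotations on at most two qubits, with either $O=Z_1$ or $O=Z^{\otimes n}$.
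\end{enumerate}
\end{thm}

In particular, unless $\mathrm{NP}=\mathrm{RP}$, the additive error in \cite{MPD} cannot be replaced by a relative error on the whole class of networks considered there.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

We use standard Haar integrals in dimension $q=2^k$. Conjugation by $U\otimes U$, averaged over $U$, measures whether the two copies are symmetric or antisymmetric, and prepares the maximally mixed state on the corresponding subspace. It follows that, for a Pauli string $P\ne I$ and Hermitian matrices $X,X'$ with traceless parts $X_0,X'_0$,
\begin{equation}\label{eq:haar}
\E\,(UPU^\dagger)^{\otimes2}=\frac1{q^2-1}\sum_{Q\ne I}Q^{\otimes2},\qquad
\Var\tr(XUX'U^\dagger)=\frac{\tr(X_0^2)\tr(X_0'^2)}{q^2-1}.
\end{equation}
The first identity defines the usual Markov chain on the supports of Pauli strings \cite{HL}. A two-qubit block that does not meet the support leaves it unchanged. Otherwise, the new support contains only the first qubit of the block, only the second, or both, with probabilities $1/5$, $1/5$ and $3/5$.

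\begin{proof}[Proof of Lemma~\ref{lem:rep}]
The overlap equals $\langle\A_\B F_x,\A_\B F_{x'}\rangle$. This is the expectation of $O\otimes O$ after two copies of the circuit, with inputs $x$ and $x'$, in which the blocks outside $\B$ are shared and the blocks in $\B$ are replaced by complete depolarization.

On two copies of a pair of qubits, the symmetric projector is $\Pi_0\otimes\Pi_0+\Pi_1\otimes\Pi_1$, and the antisymmetric one is $\Pi_0\otimes\Pi_1+\Pi_1\otimes\Pi_0$. An averaged block therefore measures $\{\Pi_0,\Pi_1\}$ on both qubits, keeps the parity $s$ of the outcomes, and prepares $\Omega_s$, where
\begin{equation}
\Omega_0=\tfrac9{10}\,\omega_0\otimes\omega_0+\tfrac1{10}\,\omega_1\otimes\omega_1,\qquad
\Omega_1=\tfrac12\,\omega_0\otimes\omega_1+\tfrac12\,\omega_1\otimes\omega_0 .
\end{equation}
A block in $\B$ prepares instead $I/16=\frac58\Omega_0+\frac38\Omega_1$. After every block, the state of the qubits used so far is thus a mixture of products of $\omega_0$ and $\omega_1$, and the next measurement of a qubit has the law \eqref{eq:enc}. By induction, the final state is $\E\bigotimes_i\omega_{y_i}$, with $y$ generated by the parity circuit. Taking the trace against $O\otimes O$ gives the claim.
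\end{proof}

\begin{lem}\label{lem:scale}
If no $M_i$ is definite, then $k_0\ge3\|F\|^2$.
\end{lem}

\begin{proof}
Take trivial encodings and $\B=\emptyset$, so that the total parity of the $n$ bits is always even. Let the last block act on $i,j$. Its merged bit $s$ equals the parity of the remaining bits. Since $h_l(0)>0\ge h_l(1)$, the quantities
\[
A_t=(-1)^t\,\E\Big[1_{\{s=t\}}\prod_{l\ne i,j}h_l(y_l)\Big],\qquad
H_t=(-1)^t\tr\left[(M_i\otimes M_j)^{\otimes2}\Omega_t\right]
\]
are nonnegative for $t=0,1$. Lemma~\ref{lem:rep} gives
\[
\|F\|^2=A_0H_0+A_1H_1,\qquad
\|\A_GF\|^2=(A_0-A_1)\left(\tfrac58H_0-\tfrac38H_1\right).
\]
The last factor equals $a_i^2a_j^2\ge0$. Hence $\|\A_GF\|^2\le\frac58A_0H_0\le\frac58\|F\|^2$. The term $g=G$ of \eqref{eq:K} is therefore at least $3\|F\|^2$, and the other terms are nonnegative.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:parity}}

\begin{lem}\label{lem:lip}
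Consider an $R$-positive parity circuit, possibly with NOT gates on some wires. Applying a NOT gate, or any stochastic map of one bit, to one more wire multiplies the value by at most $R$.
\end{lem}

\begin{proof}
Process the non-terminal nodes in a topological order. At any stage, let $\Phi(y)$ be the conditional expectation of the final weight, given the values $y$ of the wires produced and not yet consumed. Call two strings adjacent if they differ in exactly one bit. We show by backward induction that $\Phi(y)\le R\,\Phi(y')$ for adjacent $y,y'$.

At the last stage $\Phi(y)=\prod_j\lambda_j^{y_j}$, and the claim holds. Sources, merges and NOT gates send adjacent strings to adjacent strings. If the bit that differs is not the input of a split, we use the same outputs for both strings. If it is the input, one output pair is even and the other is odd. \emph{Any} even pair is adjacent to any odd pair, so the resulting strings are again adjacent. This proves the claim. The lemma follows by applying it just after the altered wire is produced.
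\end{proof}

We now close the circuit. Give each terminal an outgoing wire that copies its input, combine these wires into one by merges, and end that wire in a node that accepts only $0$. By conservation of parity, this node always accepts.

Every node $v$ now has at most three wires. Assign to it a weight $w_v$, which vanishes when the values of its wires have odd sum. On even values, let $w_v$ be $p(y|s)$ for a split, $\lambda_j^{y_j}$ for a terminal, and $1$ for the other nodes. Then $\val$ is the sum of $\prod_vw_v$ over all assignments of bits to the wires. Put $w_*=\prod_vw_v(0)$.

Define a weighted graph $\Gamma$ with one vertex $(v,e)$ for each node $v$ and each wire $e$ at $v$. Join the two vertices of each wire by an \emph{outer} edge of weight $1$. For distinct wires $e,e'$ at $v$, join $(v,e)$ and $(v,e')$ by an \emph{inner} edge of weight
\[
w_v(1_{\{e,e'\}})/w_v(0)\in[1/R,R].
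\]
Given a matching, say that $v$ \emph{reads} $1$ on $e$ if $(v,e)$ is covered by an inner edge, and $0$ otherwise. A matching contains at most one inner edge at each node. Its weight, multiplied by $w_*$, is therefore the product of the $w_v$ evaluated on the values read.

In a perfect matching, both ends of each wire read the same value, which is $0$ exactly when the outer edge is used. This is a bijection with the assignments of nonzero weight. In the notation of Appendix~\ref{app},
\begin{equation}
\val=w_*\PM(\Gamma).
\end{equation}

Next, consider the matchings that miss exactly two prescribed vertices. If these belong to the same wire, adding its outer edge gives a perfect matching of the same weight. Otherwise, on each of their two wires the missing vertex reads $0$, while the opposite vertex must be covered by an inner edge and reads $1$. On all other wires the two readings agree. The matching is determined by its readings, and these form a configuration of the circuit with NOT gates on the two wires. A NOT gate beyond the terminals does not affect their weights. By Lemma~\ref{lem:lip}, the total weight of these matchings is at most $R^2\val/w_*$.

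Summing over the pairs of missing vertices gives
\begin{equation}
\NPM(\Gamma)\le|V(\Gamma)|^2R^2\PM(\Gamma),
\end{equation}
and Theorem~\ref{thm:JS} applies.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:pfalg}

Put $\epsilon'=3\epsilon/(16G)$. By \eqref{eq:K} and Lemma~\ref{lem:scale}, it is enough to estimate
\begin{equation}\label{eq:goal}
\langle F_x,\A_\B F_{x'}\rangle,\qquad|\B|\le1,
\end{equation}
with error $\epsilon'\|F\|^2$. We will call Proposition~\ref{prop:parity} polynomially many times, and a union bound controls the failure probability.

To keep the weights away from zero, we use three perturbations of strength $\eta=\epsilon'/(16G)$:
\begin{enumerate}
\item[(i)] Replace $a_i$ by $(1-\eta)a_i$.
\item[(ii)] Replace $\mathbf b_i$ by $(1-\eta)\mathbf b_i$.
\item[(iii)] After an encoding gate, completely depolarize its qubit with probability $\eta$.
\end{enumerate}
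Averaging over the left or right multiplication of a block by a Haar-random single-qubit unitary is an orthogonal projection. Its effect is to depolarize the corresponding wire. Hence each perturbation acts on the model function as $1-\eta\mathsf Q$, for an orthogonal projection $\mathsf Q$. We use at most $n+2G\le4G$ of them. The perturbed function $F_x^\eta$ thus satisfies $\|F_x^\eta\|\le\|F\|$ and $\|F_x^\eta-F_x\|\le4G\eta\|F\|$, and \eqref{eq:goal} changes by at most $\epsilon'\|F\|^2/2$.

\subsubsection{The diagonal}

\begin{lem}\label{lem:signed}
Let $R\ge10$, and suppose that $-R\le\lambda_i\le-1/R$ for all $i$. For any $\B$, the number $\|\A_\B F\|^2$ can be estimated with error $\zeta\|F\|^2$ and failure probability $\delta$ in time polynomial in the size of the input, $R^{|\B|+1}$, $1/\zeta$ and $\log(1/\delta)$.
\end{lem}

\begin{proof}
There are no encoding splits. By conservation of parity, the final bits of the qubits have the same total parity as the bits at the $|\B|$ reset terminals. The value is therefore unchanged if we replace each $\lambda_i$ by $|\lambda_i|$ and give weight $-1$ to the reset terminals.

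For $y\in\{0,1\}$ we have $(-1)^y=3\cdot1^y-2\cdot2^y$. Thus the value is a combination of the values of $2^{|\B|}$ $R$-positive circuits, and the absolute values of the coefficients add up to $5^{|\B|}$. By Lemma~\ref{lem:lip}, applied once for each reset, each of these values is at most $(2R)^{|\B|}$ times the value for $\B=\emptyset$. The latter is $\|F\|^2/\prod_ih_i(0)$. It suffices to apply Proposition~\ref{prop:parity} with relative error $\zeta(10R)^{-|\B|}$.
\end{proof}

In case (a), absorb the encodings into the blocks and apply perturbation (i) to every factor. Since $a_i^2\le b_i^2$, equation \eqref{eq:h} gives $-3\le\lambda_i\le-3\eta/4$ for the perturbed factors. Lemma~\ref{lem:signed} with $R=4/\eta$ and $\zeta=\epsilon'/2$ then estimates \eqref{eq:goal}.

\subsubsection{Readouts of rank one}
In case (b), apply (ii) to every factor and (iii) to both qubits entering every block. Since $a_i^2=b_i^2$, the perturbed weights satisfy $3\eta/4\le\lambda_i\le1$.

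At an encoding split, at least one of the two copies is depolarized with probability at least $\eta$. In that event the outcomes $0$ and $1$ have probabilities $3/4$ and $1/4$. All the probabilities \eqref{eq:enc} are therefore at least $\eta/4$, and the parity circuit is $(4/\eta)$-positive. The perturbed overlap is at most $\|F\|^2$ by the Cauchy--Schwarz inequality. Proposition~\ref{prop:parity} with relative error $\epsilon'/2$ completes this case.

\begin{rem}
For $O=|0^n\rangle\langle0^n|$, the expected collision probability of the circuit is $2^n\|F\|^2$. The argument above estimates it with relative error. Lemma~\ref{lem:rep} also gives $\|F\|^2\le3^{-n}$ for this readout.
\end{rem}

\subsubsection{The parity readout}
In case (c), the cost of removing the signs grows exponentially with the number of blocks on which the two inputs differ. We show that the overlap decays exponentially in the same number.

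\begin{lem}\label{lem:decay}
In case (c), every set $\D$ of blocks of the first layer satisfies $\|\A_\D F\|^2\le4^{-|\D|}\|F\|^2$.
\end{lem}

\begin{proof}
Let $U=U_G\cdots U_1$ and $Z^S=\prod_{i\in S}Z_i$. Expanding the initial state gives
\[
F=\sum_{S\subseteq\{1,\dots,n\}}F^S,\qquad F^S=2^{-n}\tr(Z^{\otimes n}UZ^SU^\dagger).
\]
The law of $U$ is invariant under right multiplication by Pauli strings, up to a phase, so the $F^S$ are orthogonal. By \eqref{eq:haar}, $\|F^S\|^2=3^{-n}\pi(S)$, where $\pi(S)$ is the probability that the support chain started from $S$ ends with full support. In particular, $\|F\|^2\le(2/3)^n$.

Running two support chains with the same random choices preserves inclusion. Hence $\pi$ is increasing in $S$. Now $\A_\D F$ is the sum of the $F^S$ for which $S$ avoids the $2|\D|$ qubits of $\D$. Each such $S$ has $4^{|\D|}$ extensions by subsets of these qubits, and each extension has weight at least $\pi(S)$. The claim follows.
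\end{proof}

For a block $g$ of the first layer, put
\[
t_g=|\langle00|V_x^{(g)\dagger}V_{x'}^{(g)}|00\rangle|^2\in\{0,\tfrac14,\tfrac12,1\},\qquad r_g=\frac{4t_g-1}3 .
\]
The averaged state of the two copies after this block is $r_g\Omega_0+(1-r_g)I/16$. Indeed, it is a mixture of $\Omega_0$ and $\Omega_1$, and the swap has expectation $t_g$ in it. Let $\D$ be the set of blocks with $t_g\ne1$. Then $|r_g|\le1/3$ on $\D$, and
\begin{equation}\label{eq:par}
\langle F_x,\A_\B F_{x'}\rangle=\Big\langle F,\A_\B\prod_{g\in\D}\big(r_g+(1-r_g)\A_g\big)F\Big\rangle .
\end{equation}
The operators in this formula commute, and the absolute value of the factor indexed by $g$ is at most $\frac13+\frac23\A_g$. Expanding the product and using Lemma~\ref{lem:decay}, we get
\begin{equation}
|\langle F_x,\A_\B F_{x'}\rangle|\le\left(\tfrac13+\tfrac23\cdot\tfrac14\right)^{|\D|}\|F\|^2=2^{-|\D|}\|F\|^2 .
\end{equation}
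If $|\D|\ge\log_2(1/\epsilon')$, we return $0$. Otherwise, we expand \eqref{eq:par} into the terms $\|\A_{\B\cup\D'}F\|^2$ with $\D'\subseteq\D$. There are at most $1/\epsilon'$ terms, and the absolute values of their coefficients add up to at most $(5/3)^{|\D|}\le1/\epsilon'$. Since $\lambda_i=-3$, Lemma~\ref{lem:signed} applies with $R=10$ and $\zeta=\epsilon'^2$, and its running time is polynomial. This completes the proof of Theorem~\ref{thm:alg}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:mu}]
Estimate the entries of $K_{\rm train}$ and $k_x$ with error $\zeta k_0$, where $\zeta=\epsilon/(4d^{3/2}\kappa^2)$, and insert them into \eqref{eq:mu}. Since $\|K_{\rm train}\|\ge k_0$, we have $\|K_{\rm train}^{-1}\|\le\kappa/k_0$. The matrix error is at most $d\zeta k_0$, so
\[
\|\tilde K_{\rm train}^{-1}\|\le2\kappa/k_0,\qquad
\|\tilde K_{\rm train}^{-1}-K_{\rm train}^{-1}\|\le2d\kappa^2\zeta/k_0 .
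\]
Moreover, $\|k_x\|_2\le\sqrt d\,k_0$. The total error is at most $(2\sqrt d\,\kappa+2d^{3/2}\kappa^2)\zeta\|Y\|_2\le\epsilon\|Y\|_2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sweeps}}
For a block with $\ell$ sweeps, define positive semidefinite operators $B_\ell,D_\ell$ on $\mathcal H$ by
\[
\langle\phi,B_\ell\psi\rangle=\E_\theta[\phi\psi],\qquad
\langle\phi,D_\ell\psi\rangle=\E_\theta[\nabla_\theta\phi\cdot\nabla_\theta\psi].
\]
Let $SU(4)$ act on $\mathcal H\otimes\mathcal H$ by right translations. Averaging over one rotation is an orthogonal projection. The fifteen rotations generate $SU(4)$, so the ranges of these projections intersect in the range of the Haar projection $\mathsf P$. In finite dimension, their product $T$ therefore satisfies $\|T^\ell-\mathsf P\|\le c_0^\ell$ for some $c_0<1$.

The number $\E_\theta[\phi\psi]$ is $T^\ell(\phi\otimes\psi)$ evaluated at the identity. Differentiating both functions with respect to an angle of sweep $j$ inserts $\partial_P\otimes\partial_P$ into $T^\ell$. The resulting operator is $\mathsf P(\partial_P\otimes\partial_P)\mathsf P+O(c_0^{j-1}+c_0^{\ell-j})$. We sum over $j$ and $P$, and use that $\sum_P\partial_P\otimes\partial_P$ commutes with $\mathsf P$. This gives
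\begin{equation}
\|B_\ell-1\|=O(c_0^\ell),\qquad\|D_\ell-8\ell(1-\A)\|=O(1).
\end{equation}
Fix $c\in(c_0,1)$, so that $\|B_\ell-1\|\le c^\ell$ for large $\ell$. By independence of the blocks,
\[
K^{(\ell)}(x,x')=\sum_g\big\langle F_x,\big(B_\ell^{\otimes(g-1)}\otimes D_\ell\otimes B_\ell^{\otimes(G-g)}\big)F_{x'}\big\rangle .
\]
Since $D_\ell$ annihilates the constants, for large $\ell$ we have $4\ell(1-\A)\le D_\ell\le16\ell(1-\A)$. This proves \eqref{eq:sw2}. For the same reason, the $g$-th term, divided by $\ell$, differs from the $g$-th term of \eqref{eq:K} by at most
\[
\Big[8\big((1+c^\ell)^G-1\big)+O(\ell^{-1})(1+c^\ell)^G\Big]\,\|(1-\A_g)F_x\|\,\|(1-\A_g)F_{x'}\| .
\]
The products of norms add up to at most $k_0/8$, and \eqref{eq:sw1} follows.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}
In both reductions we first use Haar-random gates on many qubits, and then replace them by two-qubit blocks.

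\subsubsection{Definite factors}
Let $H$ be a bipartite graph with parts $V_1,V_2$, edge set $E$, and $N$ vertices, none of them isolated. Let $i(H)$ be its number of independent sets. We use registers of $N$ qubits, of dimension $D=2^N$, and collect them into two systems $A$ and $B$:
\begin{itemize}
\item For $u\in V_1$, apply a Haar gate to $2\deg u$ new registers. Send one register to each neighbor of $u$, and put the others in $B$.
\item For $v\in V_2$, apply a Haar gate to the $\deg v$ registers received and two new ones. Put one output register in $B$ and the others in $A$.
\end{itemize}

We compute the average purity $\mathcal P=\E\tr\rho_A^2$ by propagating the swap on $A$ backwards. A Haar gate on $\mathbb C^\alpha\otimes\mathbb C^\beta$ maps the swap of the first factor to
\[
\frac{\alpha(\beta^2-1)}{\alpha^2\beta^2-1}\,I+\frac{\beta(\alpha^2-1)}{\alpha^2\beta^2-1}\,\mathrm{SWAP}.
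\]
At $v\in V_2$ we have $\alpha=D^{\deg v+1}$ and $\beta=D$. The two coefficients are $D^{-\deg v-1}$ and $D^{-1}$, up to factors $1+O(D^{-2})$.

Let $T\subseteq V_2$ be the set of vertices at which the swap is chosen, and let $j_u$ be the number of neighbors of $u$ in $T$. The random state prepared at $u$ contributes
\[
\frac{D^{j_u}+D^{2\deg u-j_u}}{D^{2\deg u}+1}=D^{-j_u}\big(1+1_{\{j_u=\deg u\}}\big)\big(1+O(D^{-2})\big).
\]
Since $\sum_uj_u=\sum_{v\in T}\deg v$, we obtain
\begin{equation}\label{eq:pur}
\mathcal P=\frac{1+O(ND^{-2})}{D^{|V_2|+|E|}}\sum_{T\subseteq V_2}2^{|\{u:\,j_u=\deg u\}|}
=\frac{1+O(ND^{-2})}{D^{|V_2|+|E|}}\;i(H).
\end{equation}
Indeed, the term indexed by $T$ counts the independent sets that meet $V_2$ in $V_2\setminus T$.

Add one new qubit to $A$, for a total of $k$ qubits. Apply a Haar gate to them and measure $X=M^{\otimes k}$. Let $F_0$ be the model function when $B$ is not measured. Its average over the last gate is constant, so \eqref{eq:haar} gives
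\begin{equation}\label{eq:var0}
\Var F_0=\frac{\tr X_0^2}{4^k-1}\,(\mathcal P-2^{-k}).
\end{equation}
The extra qubit ensures that $2^{-k}\le\mathcal P/2$. If $M=aI+\mathbf b\cdot\boldsymbol\sigma$, then
\[
\tr X_0^2=2^k\big((a^2+b^2)^k-a^{2k}\big)\ge(2b^2)^k .
\]
Thus $\Var F_0\ge2^{-O(k)}$, and $\Var F_0$ determines $i(H)$ within a constant factor.

It remains to imitate the unmeasured system with $M_+$. Rescaling $M_+$ multiplies $k_0$ by a known number, so we may assume that its eigenvalues are $1\pm t$, with $0\le t<1$. Enlarge $B$ to $k'$ qubits, apply a Haar gate $W$ to them, and measure $M_+^{\otimes k'}$. For fixed earlier gates, the model function is
\[
F=\tr\big(M_+^{\otimes k'}W\sigma W^\dagger\big),
\]
where $\sigma$ is Hermitian, $\tr\sigma=F_0$ and $\|\sigma\|_1\le\|M\|^k$. Its average over $W$ is $F_0$. By \eqref{eq:haar},
\[
0\le\Var F-\Var F_0\le2\left(\frac{1+t^2}2\right)^{k'}\|M\|^{2k}.
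\]
A suitable $k'=O(k)$ makes this smaller than $\Var F_0$.

The network has $O(k)$ qubits, and $k$ is polynomial in $N$. By Theorem~\ref{thm:design} with precision $2^{-C'k}$ and $C'$ large, we can replace its gates by polynomially many complete blocks while changing $\Var F$ by at most a factor $2$. By \eqref{eq:ES}, \eqref{eq:pur} and \eqref{eq:var0}, an estimate of $k_0$ within a factor $2$ then gives $i(H)$ within a factor $N^{O(1)}$.

Finally, apply this to $r$ disjoint copies of $H$ and take the $r$-th root. The factor becomes $(rN)^{O(1/r)}$, which is at most $1+\epsilon$ for some $r$ polynomial in $N$ and $1/\epsilon$. This proves (a).

\subsubsection{Pauli strings}
Let $H$ be a cubic graph with $N$ vertices, and let $\tau$ be the size of its smallest vertex cover. Then $\tau\ge N/2$. Fix a constant $k\ge3$.

For each vertex, apply a Haar gate to $k$ new qubits, and assign one of them to each incident edge. For each edge, apply a complete block to its two qubits and measure $Z$ on one of them. All other qubits are unmeasured. Thus $n=kN$ and $\E F=0$.

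Propagate the observable backwards with \eqref{eq:haar}. Each edge independently selects its first endpoint, its second endpoint, or both, with probabilities $1/5$, $1/5$ and $3/5$. The selected vertices form a random vertex cover $S$. A nontrivial Pauli string has mean squared expectation $1/(2^k+1)$ in a Haar-random state of $k$ qubits. Hence $\|F\|^2=\E(2^k+1)^{-|S|}$. With probability at least $5^{-3N/2}$, the set $S$ is a prescribed minimum cover. Therefore
\begin{equation}
5^{-3N/2}(2^k+1)^{-\tau}\le\|F\|^2\le(2^k+1)^{-\tau}.
\end{equation}

Two-qubit gates along a path generate $SU(2^k)$. By the projection argument in the proof of Proposition~\ref{prop:sweeps}, each vertex gate can be replaced by $O_k(1)$ complete blocks so that the analogue of $B_\ell$ lies between $1/2$ and $2$. This changes $\|F\|^2$ by at most a factor $2^N$. The network now has bounded depth and $G=O_k(N)$. By \eqref{eq:ES}, for large $N$,
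\begin{equation}
\big|\log_2k_0+\tau\log_2(2^k+1)\big|\le5N .
\end{equation}
An estimate of $k_0$ within a factor $2^{2N}$ thus determines $\tau$ with error at most $7N/k\le14\tau/k$. For a sufficiently large constant $k$, this is NP-hard by Theorem~\ref{thm:VC}.

By \eqref{eq:sw2}, a sufficiently large constant $\ell$ makes $K^{(\ell)}(x,x)/\ell$ equal to $k_0$ within a factor $2^N$. So the hardness persists for Pauli rotations, with $\gamma=1/k$. Finally, a CNOT tree of depth $O(\log n)$ conjugates the measured string into a single $Z$, and a second tree conjugates that into $Z^{\otimes n}$. Appending these gates changes the observable without changing the model function. This proves (b).\qed

\section{Conclusions}\label{sec:con}
We have determined which families of product readouts allow the diagonal NTK of a network of complete blocks to be computed with relative error. Unless \#BIS admits an approximation scheme, the nontrivial ones are exactly those with no definite factor. For the fidelity and parity readouts, under the encodings of Theorem~\ref{thm:alg}, the whole normalized kernel is accessible. The kernel synthesis proposed in \cite{MPD} therefore extends to circuits whose gradients are too small to be measured with polynomially many shots.

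Our polynomial running times have high degree, and we have not tried to optimize them. Two questions remain open. The first concerns the off-diagonal entries for the parity readout with data re-uploading, where the decay argument of Lemma~\ref{lem:decay} is not available. The second is whether the global readouts stay easy for blocks with a fixed number of sweeps. In that case \eqref{eq:sw2} gives the logarithm of the diagonal only up to an error of order $Gc^\ell+1$.

\appendix
\section{External results}\label{app}
For a graph $\Gamma$ with positive edge weights, the weight of a matching is the product of the weights of its edges. Let $\PM(\Gamma)$ be the total weight of the perfect matchings, and let $\NPM(\Gamma)$ be the total weight of the matchings that miss exactly two vertices.

\begin{thm}[\cite{JS}; see \cite{BG} for the weighted form]\label{thm:JS}
Let $\Gamma$ be a graph, not necessarily bipartite, with edge weights in $[1/R,R]$, such that $\PM(\Gamma)>0$ and $\NPM(\Gamma)\le Q\PM(\Gamma)$. A randomized algorithm estimates $\PM(\Gamma)$ with relative error $\epsilon$ and failure probability $\delta$ in time polynomial in $|V(\Gamma)|$, $R$, $Q$, $1/\epsilon$ and $\log(1/\delta)$.
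\end{thm}

\begin{thm}[\cite{BHH,HH}]\label{thm:design}
For a one-dimensional brickwork circuit $U$ of independent Haar-random two-qubit gates on $k$ qubits, a depth polynomial in $k$ and $\log(1/\zeta)$ suffices to bring $\E[U^{\otimes2}\otimes\bar U^{\otimes2}]$ within $\zeta$ of its Haar value in operator norm.
\end{thm}

\begin{thm}[\cite{AK}]\label{thm:VC}
There is $\gamma_0>0$ such that approximating the size of a minimum vertex cover of a cubic graph within a factor $1+\gamma_0$ is NP-hard.
\end{thm}

\end{document}
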